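# Optimal Detection of Sparse Changes in Pairwise Comparison Data with Covariates on Every Comparison Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Segmentation methods for pairwise comparisons refit all $n$ item scores at each change point, even when only a few scores or covariate effects have moved. This paper shows that the cost of detection depends only on what has changed. We derive a minimum description length (MDL) criterion that encodes the change alone. On every comparison graph, even an unknown one, it detects a change in $s$ intrinsic scores and $d$ covariate coefficients once the adjacent segments carry information of order $(s+d)\log((n+d)T)$, where $T$ is the number of comparisons. It then locates the change at the rate of an oracle that knows all scores. The criterion ranges over all subsets of items, yet minimum cuts optimize it exactly, in polynomial time for fixed $d$. Matching lower bounds hold graph by graph in the sparse regime. A second procedure is polynomial in $d$ as well and needs information $\min\{\sqrt n,\ s+\sqrt{(s+1)d}\}$, up to logarithms. These results disprove two optimality conjectures of Li, Wang and Rinaldo (2022).

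## 1 Introduction

Rankings of teams, products and algorithms are often inferred from pairwise comparisons, and they can shift abruptly. In the Bradley–Terry–Luce (BTL) model, item $i$ beats item $j$ with probability $\sigma(\theta_i-\theta_j)$, where $\sigma(u)=1/(1+e^{-u})$. The covariate-assisted (CARE) model of Fan, Hou and Yu (2022) sets $\theta_i=\alpha_i+z_i^\top\beta$. Han and Lee (2024) let these parameters be piecewise constant in time. For this PS-CARE model they study the consistency of an MDL segmentation, which they compute with the PELT algorithm.

Their motivating example is an injury to a star player, which changes one score. A change in the value of a covariate is similarly simple. Their criterion nevertheless pays for $n+d-1$ parameters at every change point. Moreover, the CARE and BTL families give the same win probabilities, so their maximized likelihood does not depend on the covariates. This raises a question: can a simple change be detected from correspondingly little data, and can that be done efficiently?

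The strongest general guarantee that we know is due to Li, Wang and Rinaldo (2022). With $K$ change points it requires information of order at least $Kn\log(nT)$, and it deteriorates with the spectral gap of the comparison graph. Rastogi et al. (2020) study two-sample testing, Bong et al. (2020) study smooth drift, and Lu, Shi and Tian (2025) study changes in group structure.

Sparse changes are well understood for independent Gaussian coordinates (Enikeeva and Harchaoui, 2019; Liu, Gao and Samworth, 2021; Pilliat, Carpentier and Verzelen, 2023). Sparse detection is also understood for nearly orthogonal designs (Arias-Castro, Candès and Plan, 2011). Comparison graphs can be far from orthogonal. On a cycle of equally strong items, a smooth bump in $s$ adjacent scores gives each item's win rate only a fraction $O(s^{-3})$ of the total squared signal. It is therefore natural to search over subsets of items. For general ill-conditioned designs, there is evidence that efficient algorithms cannot match such a search (Buhai, Ding and Tiegel, 2024).

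This paper shows that the search can be carried out exactly on every comparison graph, and that it is statistically optimal. We encode only which games came before a candidate change point and which came after. This removes the $n$ baseline scores from the problem. The resulting criterion is a Laplacian quadratic form plus a penalty on the number of changed items, and such a criterion reduces to a minimum cut.

Section 2 gives the model. Section 3 derives the criterion and states the main results. Section 4 treats computation, many covariates, and closely spaced changes. Section 5 concludes, and the appendix contains the proofs.

## 2 Model Formulation

### 2.1 The PS-CARE Model

There are $n\ge2$ items, with covariates $z_i\in\mathbb R^d$ scaled so that $\|z_i\|_1\le1$. The case $d=0$ is allowed. Put $p=n+d$ and $\tilde z_i=(e_i,z_i)\in\mathbb R^p$. The parameter at time $t$ is $\xi(t)=(\alpha(t),\beta(t))\in[-B,B]^p$, where $B\ge1$. We impose no identifiability constraint on $\alpha$, because it would spread one item's change over all items.

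We observe $T\ge4$ independent games. At time $t$ a pair $\{i,j\}$ is drawn with probability $\mu_{ij}$, and
$$P(i\text{ beats }j)=\sigma\big((\tilde z_i-\tilde z_j)^\top\xi(t)\big).$$
The distribution $\mu$ is arbitrary. Han and Lee (2024) and Li, Wang and Rinaldo (2022) draw random edges of a connected graph, which is a special case.

Let $w_t=\tilde z_{\rm winner}-\tilde z_{\rm loser}$, so that $\|w_t\|_1\le4$. Define
$$Q(v)=\sum_{i<j}\mu_{ij}\big((\tilde z_i-\tilde z_j)^\top v\big)^2,\qquad \kappa=\sigma'(4B),\qquad L=\log(pT).$$
Then $E(w_t^\top v)^2=Q(v)$ for every $t$, whatever the scores are. The symbol $\|v\|_0$ counts nonzero entries, and $C$ denotes an absolute constant that may change from line to line.

### 2.2 Sparsity and Size of a Change

Let $0=\tau_0<\tau_1<\dots<\tau_{K+1}=T$, with $\xi$ constant on each $(\tau_{k-1},\tau_k]$. For $1\le k\le K$ put
$$\delta_k=\xi(\tau_k+1)-\xi(\tau_k),\qquad \varepsilon_k=Q(\delta_k),\qquad \Delta_k=\min(\tau_k-\tau_{k-1},\ \tau_{k+1}-\tau_k).$$
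Let $s_k$ be the number of intrinsic scores $\alpha_i$ that change at $\tau_k$.

The Kullback–Leibler divergence between one game before $\tau_k$ and one game after it lies between $\kappa\varepsilon_k/2$ and $\varepsilon_k/8$. We therefore call $\Delta_k\varepsilon_k$ the *information* of the change.

## 3 Change Point Detection using MDL

### 3.1 Derivation of the Criterion

Let $I$ and $J$ be disjoint sets of equally many times, and match each $t\in I$ with one $t'\in J$. Suppose that each matched pair of games, with results, has been transmitted without its order. A fair-coin code for the order costs $\log2$.

Given a candidate change $v$, we can instead assign the true order the probability $\sigma(u)$, where $u=(w_{t'}-w_t)^\top v$. This saves
$$\log(2\sigma(u))\ \ge\ \frac u2-\frac{u^2}8\ \ge\ \frac u2-\frac{(w_t^\top v)^2+(w_{t'}^\top v)^2}4 .\tag{1}$$
The total saving is thus at least
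$$S_{I,J}(v)=\frac12\sum_{t\in J}w_t^\top v-\frac12\sum_{t\in I}w_t^\top v-\frac14\sum_{t\in I\cup J}(w_t^\top v)^2 .$$

We restrict $v$ to the grid $\mathcal V=\{v\in T^{-1}\mathbb Z^p:\|v\|_\infty\le1/4\}$. Since
$$\sum_{v\in\mathcal V}e^{-L\|v\|_0}\le\Big(1+\frac1{2p}\Big)^p<2,\tag{2}$$
the vector $v$ can be encoded with length $L\|v\|_0+\log2$.

A *window* is an interval $(a,b]=(t-h,t+h]\subseteq(0,T]$ with $h$ even. It *contains* $\tau$ if $a<\tau<b$. Below, $A$ is a sufficiently large absolute constant.

**Algorithm 1.**

1. For each window, let $I$ and $J$ be the odd times in its left and right halves. Flag the window if
$$\max_{v\in\mathcal V}\{S_{I,J}(v)-L\|v\|_0\}>4L.\tag{3}$$
2. Go through the flagged windows in order of increasing length. Keep each one that is disjoint from those already kept. Let $\hat K$ be the number kept.
3. For each kept window $(a,b]$, consider the two gaps separating it from the neighboring kept windows or the ends of the sample. Let $I$ and $J$ be the $m$ nearest odd times in these gaps, with $m$ as large as possible. Let $\hat v$ maximize $S_{I,J}(v)-AL\|v\|_0$ over $\mathcal V$, and let $\hat c$ be the average of $w_t^\top\hat v$ over $I\cup J$. Output
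$$\hat\tau\in\arg\min_{a\le u\le b}\ \sum_{a<t\le u,\ t\text{ even}}(w_t^\top\hat v-\hat c).$$
If $m=0$, output the center of the window.

The algorithm does not use $\mu$, $B$, $K$, the spacings or the sparsities. Testing by compressing sample labels appears in Lhéritier and Cazals (2018), and its validity is an instance of the no-hypercompression inequality (Grünwald, 2007). Step 2 follows Baranowski, Chen and Fryzlewicz (2019). Step 3 uses the projection idea of Wang and Samworth (2018).

### 3.2 Theoretical Properties

**Theorem 1.** *There is an absolute constant $C$ for which the following holds for every $\mu$ and all covariates. Put*
$$r_k=\frac{C(s_k+d)L}{\kappa^2\varepsilon_k},$$
*and call $\tau_k$ visible if $\varepsilon_k>0$ and $\Delta_k\ge6r_k$. There is an event $\Omega$, of probability at least $1-T^{-2}$, with these properties.*

*(a) On $\Omega$, every kept window contains a change point.*

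*(b) On $\Omega$, every visible $\tau_k$ is the only change point in some kept window of length at most $r_k$.*

*(c) If all change points are visible, then $\hat K=K$ on $\Omega$, and for every $k$ and every integer $u\ge1$,*
$$P\big(\Omega\cap\{|\hat\tau_k-\tau_k|\ge2u\}\big)\le2\exp(-\kappa^2\varepsilon_ku/512).$$

No spectral gap, degree or incoherence condition appears, and nothing requires the scores themselves to be estimable.

Two examples, with $B$ fixed, show the scale. On the complete graph, a constant jump in one score is detected after that item has played $O(L)$ games on each side. A covariate change with $\varepsilon_k\asymp1$ is detected after $O(dL)$ games in the whole league, when most items may not have played at all.

The next theorem shows that no graph makes the problem substantially easier. Let $\pi_i=\sum_j\mu_{ij}$. In parts (a) and (b), $T=2\Delta$, and $\xi$ equals $0$ on the first half and $\delta$ on the second. The *risk* of a test of $\delta=0$ is its type I error plus its largest type II error.

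**Theorem 2.**

*(a) Fix $\gamma\in(0,1/2)$ and let $n\to\infty$ with $1\le s\le n^{1/2-\gamma}$. Let $\mu$ be any distribution for which $\Delta\pi_i\ge\log n$ for at least half of the items. Against changes in at most $s$ intrinsic scores with $\Delta Q(\delta)\ge\frac12\gamma^2s\log n$, every test has risk at least $1-o(1)$.*

*(b) Fix $\mu$ and a $D$-dimensional subspace $W\subseteq\mathbb R^p$ on which $Q$ is positive definite. For all large $\Delta$, every test has risk at least $3/4$ against $\{\delta\in W:\Delta Q(\delta)=\sqrt D\}$.*

*(c) Suppose that the parameters on both sides of a change are known, that $0<\varepsilon\le1$, and that the change is at $\tau$ or $\tau+u$, where $u=\lfloor1/\varepsilon\rfloor$. In one of these two cases, any estimator errs by at least $u/2$ with probability at least $3/8$.*

Thus, for fixed $B$ and $d$ and for $T$ polynomial in $n$, the threshold in Theorem 1 is optimal up to a constant on every graph covered by (a). By (c), the localization rate $1/\varepsilon_k$ is optimal.

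To compare with Li, Wang and Rinaldo (2022), take $d=0$ and fix $B$. Let $\mu$ be uniform on the edges $E$ of a graph with maximum degree $d_{\max}$ and algebraic connectivity $\lambda_2$. Let $\rho$ be the smallest Euclidean norm of a centered jump, so that $\varepsilon_k\ge\lambda_2\rho^2/|E|$. In units of $|E|L/(\lambda_2\rho^2)$, the guarantees are as follows.

| | Required spacing | Largest localization error |
|---|---|---|
| Li, Wang and Rinaldo, (3.3) and (3.11) | $Kn\,d_{\max}/\lambda_2$ | $n\,d_{\max}/\lambda_2$ |
| Theorem 1 | $s_k$ | $1$ |

They conjecture that their localization rate is minimax up to a logarithm. Since $d_{\max}/\lambda_2\ge1/2$, their assumption implies ours even when $s_k=n$. The conjecture therefore fails by a factor of order at least $n$. They also conjecture that their spacing condition is optimal. Theorem 4 below disproves this for dense changes as well.

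## 4 Optimization of MDL

### 4.1 Exact Optimization by Minimum Cuts

**Theorem 3.** *Let $\mathcal G$ be a set of $q+1$ equally spaced reals containing $0$. Let $c_{ij}\ge0$, $a\in\mathbb R^p$ and $\lambda\ge0$. The function*
$$\sum_{i<j}c_{ij}\big((\tilde z_i-\tilde z_j)^\top v\big)^2+a^\top v+\lambda\|v\|_0\tag{4}$$
*can be minimized exactly over $\mathcal G^p$ by $(q+1)^d$ minimum cuts, each in a network with $nq+2$ nodes. In particular, each maximization in Algorithm 1 takes at most $T^d$ minimum cuts, and a single one when $d=0$.*

The network construction is due to Hochbaum (2001) and Ishikawa (2003). Related tractability results for quadratic problems with indicator variables appear in Atamtürk and Gómez (2018) and Han, Gómez and Pang (2022). What is new here is a statistically optimal change point criterion of the form (4), in the presence of $n$ unknown baseline scores.

It matters that MDL penalizes the size of the subset instead of constraining it. Laplacian objectives with a size constraint underlie the hardness result of Lin, Mirrokni and Woodruff (2026).

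### 4.2 Many Covariates

When $\mu$ is known, the factor $T^d$ can be avoided. The difficulty is that a covariate change and a sparse change may nearly cancel, so that testing for each separately misses their sum. We enlarge the covariate space until such cancellation is impossible. A quadratic test then pays only the square root of the enlarged dimension. Define
$$\Psi(s)=\min\big\{\sqrt n,\ s+\sqrt{(s+1)d}\big\}.$$

**Theorem 4.** *Suppose that $\mu$ is known. Step 1 of Algorithm 1 can be replaced by a rule using $\mathrm{poly}(n,d,T)$ arithmetic operations, such that parts (a) and (b) of Theorem 1 hold with*
$$r_k=\frac{CL^4\,\Psi(s_k)}{\kappa^2\varepsilon_k}.$$
*The rule does not use $B$ or the sparsities.*

Up to logarithms, a change in the covariate coefficients alone needs information $\sqrt d$, and an arbitrary change needs $\sqrt n$. By Theorem 2(b), both orders are necessary on every connected graph, provided that the covariates and the constant vector are linearly independent. This quantifies the benefit of covariates. Mixed changes never need more than order $s+d$, again up to logarithms.

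### 4.3 Closely Spaced Changes

If items change at their own times, consecutive change points may be too close for any of them to be visible. Theorem 3 still allows us to estimate the whole score path.

Assume that $\mu$ and $B$ are known and that $T$ is a power of two. Write $\xi_x(t)=\sum_Ix_I\psi_I(t)$ with $x_I\in\mathbb R^p$. Here the $\psi_I$ are the constant function $1$ and the Haar functions with values $\pm1$ on dyadic intervals, and $|I|$ is the size of the support of $\psi_I$.

Let $\Phi(u)=\log(2\cosh(u/2))$ for $|u|\le4B$, continued as a $C^2$ function with $\Phi''=\kappa$ elsewhere. Put
$$R(x)=\sum_t\Big\{\sum_{i<j}\mu_{ij}\Phi\big((\tilde z_i-\tilde z_j)^\top\xi_x(t)\big)-\tfrac12w_t^\top\xi_x(t)\Big\},$$
$$\|x\|_Q^2=\sum_tQ(\xi_x(t))=\sum_I|I|\,Q(x_I).$$

**Algorithm 2.** Start at $x=0$. Over arrays $x'$ with entries in $BT^{-2}\mathbb Z\cap[-B,B]$, minimize
$$\langle\nabla R(x),x'-x\rangle+\tfrac18\|x'-x\|_Q^2+\lambda(\|x'\|_0-\|x\|_0).\tag{5}$$
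If the minimum is at most $-1$, move to the minimizer and repeat. Otherwise output $\hat\xi=\xi_x$.

Problem (5) splits into one problem of the form (4) for each $I$.

**Theorem 5.** *Let $N=\sum_k\|\delta_k\|_0$, and take $\lambda$ equal to $L$ times a suitable constant depending only on $B$. For fixed $B$ and $d$, Algorithm 2 runs in polynomial time. For every $\mu$, and with no spacing condition,*
$$\sum_{t=1}^TQ\big(\hat\xi(t)-\xi(t)\big)\le C_B\,(p+N\log T)\,L$$
*with probability at least $1-T^{-2}$, where $C_B$ depends only on $B$.*

When each change affects one item, this bound is of order $p+K$ up to logarithms. A segment-by-segment fit uses about $nK$ parameters.

## 5 Concluding Remarks

The information needed to detect a change in pairwise comparison data is governed by the number of parameters that move. The comparison graph enters only through the information $\Delta_k\varepsilon_k$ itself, and its conditioning creates no computational barrier.

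The results are theoretical, and we have not evaluated the algorithms numerically. They assume that pairs are drawn independently from a fixed distribution. One gap also remains. For $1\ll s\ll d$, our lower bounds are of order $s+\sqrt d$, while the procedure that is polynomial in $d$ needs order $\min\{\sqrt n,\sqrt{sd}\}$. We do not know whether this gap can be closed.

## Appendix A: Proofs and Technical Details

### A.1 Lemmas

Write $g_k=Ew_{\tau_k+1}-Ew_{\tau_k}$ and $\ell(v)=L(\|v\|_0+1)$.

**Lemma 1.** *We have $g_k^\top\delta_k\ge2\kappa\varepsilon_k$ and $\|\kappa\delta_k\|_\infty\le1/4$. In particular, $\kappa^2\varepsilon_k\le1$.*

*Proof.* Let $\eta_{ij},\eta'_{ij}\in[-4B,4B]$ be the log-odds before and after the change. Then
$$g_k^\top\delta_k=2\sum_{i<j}\mu_{ij}\big(\sigma(\eta'_{ij})-\sigma(\eta_{ij})\big)(\eta'_{ij}-\eta_{ij})\ge2\kappa\varepsilon_k .$$
Also $\|\kappa\delta_k\|_\infty\le2Be^{-4B}\le1/4$. Hence $|w_t^\top\kappa\delta_k|\le1$, which gives the last claim. ∎

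**Lemma 2.** *There are absolute constants $C_0,C_1$ and an event $\Omega_1$ of probability at least $1-T^{-2}/2$, determined by the odd games, on which the following holds for all $v\in\mathcal V\cup\{\kappa\delta_1,\dots,\kappa\delta_K\}$.*

*For every set $I$ of $m$ consecutive odd times,*
$$\Big|\sum_{t\in I}(w_t-Ew_t)^\top v\Big|+\Big|\sum_{t\in I}\big((w_t^\top v)^2-Q(v)\big)\Big|\le C_0\Big(\sqrt{mQ(v)\ell(v)}+\ell(v)\Big).\tag{6}$$
*If $I$ and $J$ are two such sets, lying in the segments before and after $\tau_k$ respectively, then*
$$\Big|S_{I,J}(v)-\frac m2\big(g_k^\top v-Q(v)\big)\Big|\le\frac m4Q(v)+C_1\ell(v).\tag{7}$$
*Moreover, some $v_k\in\mathcal V$ with $\|v_k\|_0\le s_k+d$ satisfies*
$$S_{I,J}(v_k)\ge m\kappa^2\varepsilon_k/4-C_1L(s_k+d+1)-4.\tag{8}$$

*Proof.* Both $w_t^\top v$ and its square are bounded by $1$ in absolute value and have variance at most $Q(v)$. Apply Bernstein's inequality to each sum, with failure probability $2\exp(-L\|v\|_0-8L)$. There are at most $T^2$ sets $I$. By (2), the total failure probability is at most $4T^2(2+T)e^{-8L}\le T^{-2}/2$. This proves (6).

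The mean of $S_{I,J}(v)$ is $\frac m2(g_k^\top v-Q(v))$. So (7) follows from (6) and the inequality of arithmetic and geometric means.

By (7) and Lemma 1,
$$S_{I,J}(\kappa\delta_k)\ge m\kappa^2\varepsilon_k/4-C_1\ell(\delta_k).$$
Round $\kappa\delta_k$ toward zero to obtain $v_k\in\mathcal V$. Each $w_t^\top v$ moves by at most $4/T$, so $S_{I,J}$ moves by at most $4$. This proves (8). ∎

**Lemma 3.** *Suppose that every flagged window contains a change point, and that $(\tau_k-h,\tau_k+h]$ is flagged for some $h\le\Delta_k/3$. Then some kept window of length at most $2h$ contains $\tau_k$ and no other change point.*

*Proof.* By Step 2, this window meets a kept window of length at most $2h$, possibly itself. That kept window lies in $(\tau_k-3h,\tau_k+3h]$. It contains a change point, which can only be $\tau_k$. ∎

The next two lemmas are used for Theorem 4. Let $\Lambda$ be the Laplacian of $\mu$, so that $\theta^\top\Lambda\theta=\sum_{i<j}\mu_{ij}(\theta_i-\theta_j)^2$.

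We use the following theorem of Batson, Spielman and Srivastava (2012). For $0<\eta<1$, a weighted graph on $n$ vertices with Laplacian $\Lambda$ has a reweighted subgraph with $O(n/\eta^2)$ edges whose Laplacian lies between $\Lambda$ and $(1+\eta)\Lambda$. The subgraph is computable in deterministic polynomial time.

**Lemma 4.** *One can compute in polynomial time a matrix $F$ with $n$ columns and at most $n^2/2$ rows, such that $\Lambda\preceq F^\top F\preceq3\Lambda$ and every column of $F$ has at most $q_0=CL^3$ nonzero entries.*

*Proof.* Let $j_0=1+\lceil\log_2n\rceil$ and sparsify with $\eta=1/j_0$. At least half of the vertices now have degree $O(j_0^2)$. Remove these vertices and their edges, and let each removed edge be *owned* by one of its removed endpoints. Repeat on the remaining graph.

After at most $j_0$ rounds no vertex remains. The Laplacian of all removed edges lies between $\Lambda$ and $(1+\eta)^{j_0}\Lambda\preceq3\Lambda$. Each vertex owns $O(j_0^2)$ edges.

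Group the removed edges by the endpoint that does not own them. The group of $j$ consists of edges $\{i_r,j\}$ with weights $\omega_r$. Its contribution to the quadratic form is the squared norm of the vector
$$\big(\sqrt{\omega_r}\,(\theta_{i_r}-\theta_j)\big)_r .$$

Expand this vector in the weighted Haar basis of a balanced binary tree on the group. This orthonormal basis has one vector proportional to $(\sqrt{\omega_r})_r$. For each internal node it has one further vector, which is supported on that node's leaves, is proportional to $(\sqrt{\omega_r})_r$ on each child, and is orthogonal to the first vector. Let $F\theta$ list the coefficients from all groups. Then $F^\top F$ is the Laplacian of the removed edges.

For $\theta=e_j$, the group of $j$ gives at most one nonzero coefficient. Each edge owned by $j$ gives at most $j_0$ more. The total is $O(j_0^3)$. ∎

Let $Z$ be the matrix with rows $z_i^\top$. The next proof removes coordinates of high leverage, an idea related to the iterative peeling of Kelner et al. (2023).

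**Lemma 5.** *For each $0\le s\le n$ one can compute in polynomial time a subspace $V_s$, of dimension at most $d+Cq_0sdL$, with the following property. Let $\theta=x+Zb$, where $\|x\|_0\le s$, $\|b\|_\infty\le2B$ and $\varepsilon=\theta^\top\Lambda\theta\ge4B^2/T$. Then $F\theta=f+f'$, where*
$$f\in V_s,\qquad\|f\|\le5\sqrt\varepsilon,\qquad\|f'\|_0\le q_0s,\qquad\|f'\|\le3\sqrt\varepsilon .$$

*Proof.* If $s=0$ or $d=0$, take $V_s=\mathrm{range}(FZ)$. Otherwise let $y_a^\top$ be the rows of $FZ$. For a set $\mathcal R$ of rows, put
$$H=(dT)^{-1}\mathrm{Id}+\sum_{a\notin\mathcal R}y_ay_a^\top .$$
Start from $\mathcal R=\emptyset$. While some row $a\notin\mathcal R$ has $y_a^\top H^{-1}y_a>1/(4q_0s)$, add it to $\mathcal R$.

Each addition multiplies $\det H$ by less than $1-1/(4q_0s)$. We have $\sum_a\|y_a\|^2\le12$, and $H\succeq(dT)^{-1}\mathrm{Id}$ throughout. The process therefore stops with $|\mathcal R|\le4q_0sd\log(1+12dT)$. Let $V_s$ be spanned by the columns of $FZ$ and the coordinate vectors indexed by $\mathcal R$.

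Let $f'$ be $Fx$ with its coordinates in $\mathcal R$ set to zero, and let $U$ be its support. Then $|U|\le q_0s$ and $f=F\theta-f'\in V_s$.

Put $\nu=\sum_{a\in U}(y_a^\top b)^2$. The stopping rule and the Cauchy–Schwarz inequality give $\nu\le b^\top Hb/4$. Outside $\mathcal R\cup U$ we have $y_a^\top b=(F\theta)_a$, so
$$b^\top Hb\le4B^2/T+\|F\theta\|^2+\nu\le4\varepsilon+\nu .$$
Hence $\nu\le4\varepsilon/3$. It follows that $\|f'\|\le\|F\theta\|+\sqrt\nu\le3\sqrt\varepsilon$, and then $\|f\|\le5\sqrt\varepsilon$. ∎

### A.2 Proof of Theorem 1

**Part (a).** In a window containing no change point, the games are independent and identically distributed. The variables $u$ in (1) are then independent and symmetric, so $E[2\sigma(u)]=1$. Hence $E\exp S_{I,J}(v)\le1$ for every $v$.

By Markov's inequality and (2), such a window is flagged with probability at most $2e^{-4L}$. There are at most $T^2$ windows. Let $\Omega$ be the event that $\Omega_1$ holds and no such window is flagged. Then $P(\Omega)\ge1-T^{-2}$, and $\Omega$ is determined by the odd games.

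**Part (b).** Let $h$ be the largest even integer not exceeding $r_k/2$. Since $\kappa^2\varepsilon_k\le1$, we have $h\ge r_k/4$ when $C$ is large. By (8) with $m=h/2$, the window $(\tau_k-h,\tau_k+h]$ satisfies (3) when $C$ is large. Now apply Lemma 3.

**Part (c).** Kept windows are disjoint, so (a) and (b) give $\hat K=K$. Each kept window extends at most $r_k\le\Delta_k/6$ from its change point. The two gaps beside the $k$th window therefore lie in the adjacent segments and have length at least $2\Delta_k/3\ge4r_k$. Thus $m\ge r_k$ in Step 3.

Write $G=g_k^\top\hat v$. Compare $\hat v$ with $v_k$, using (7) and (8). If $C$ is large relative to $A$, then
$$\frac m2G-\frac m4Q(\hat v)-(A-C_1)\ell(\hat v)\ \ge\ \frac{m\kappa^2\varepsilon_k}4-(A+C_1)L(s_k+d+1)-4\ \ge\ \frac{m\kappa^2\varepsilon_k}8 .$$
For $A\ge2C_1$ this gives
$$G\ge\tfrac12Q(\hat v)+A\ell(\hat v)/m+\kappa^2\varepsilon_k/4.\tag{9}$$

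By (6) and (9), $\hat c$ differs from the midpoint of the two segment means of $w_t^\top\hat v$ by at most $C_0(\sqrt{2/A}+1/A)G$. Choose $A$ so that this is at most $G/4$.

Now condition on the odd games, within $\Omega$. For even $t$ in the window, the variables $X_t=w_t^\top\hat v-\hat c$ are independent. Their means are at least $G/4$ after $\tau_k$ and at most $-G/4$ up to $\tau_k$. Also $|X_t-EX_t|\le2$ and $\mathrm{Var}\,X_t\le Q(\hat v)\le2G$.

Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain for $t>\tau_k$
$$Ee^{-X_t/16}\le\exp(-G/64+2G/256)=e^{-G/128}.$$

If $\hat\tau_k\ge\tau_k+2u$, then the first $j$ of these variables have a nonpositive sum for some $j\ge u$. By the maximal inequality for nonnegative supermartingales, this has probability at most $e^{-uG/128}$. Reading backward from $\tau_k$ gives the same bound for $\hat\tau_k\le\tau_k-2u$. Finally, $G\ge\kappa^2\varepsilon_k/4$ by (9). ∎

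### A.3 Proof of Theorem 2

We use the second moment method (Ingster and Suslina, 2003). Let $\mathcal L_\delta$ be the likelihood ratio against $\delta=0$, and write $\delta_{ij}=(\tilde z_i-\tilde z_j)^\top\delta$. Direct calculation gives
$$E_0\mathcal L_\delta\mathcal L_{\delta'}=\Big(1+\sum_{i<j}\mu_{ij}\tanh(\delta_{ij}/2)\tanh(\delta'_{ij}/2)\Big)^\Delta.\tag{10}$$
Suppose that (10) has average $1+\chi^2$ over two independent draws from a prior on the alternative. Then every test has risk at least $1-\frac12\sqrt{\chi^2}$.

**Part (a).** Let $\mathcal H=\{i:\Delta\pi_i\ge\log n\}$. Define a matrix $M$ on $\mathcal H\times\mathcal H$ by $M_{ii}=1$ and $M_{ij}=\mu_{ij}/\sqrt{\pi_i\pi_j}$ for $i\ne j$. Its entries lie in $[0,1]$, and its operator norm is at most $2$.

Draw $i_1,\dots,i_s$ independently and uniformly from $\mathcal H$, and put $\zeta=\sum_re_{i_r}$. With $a^2=\gamma^2\log n$, let $\delta$ raise each $\alpha_i$, $i\in\mathcal H$, by $a\zeta_i/\sqrt{\Delta\pi_i}$. Then
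$$\Delta Q(\delta)=a^2(2\|\zeta\|^2-\zeta^\top M\zeta).$$

The norm bound on $M$ and $|\mathcal H|\ge n/2$ give
$$E(\zeta^\top M\zeta-s)\le4s^2/n,\qquad E\|M\zeta\|_1\le2s,\qquad E(M\zeta)_j\le3n^{-\gamma}.$$
Each $(M\zeta)_j$ is a sum of independent variables in $[0,1]$. Chernoff's bound therefore gives $P((M\zeta)_j>2/\gamma)=O(n^{-2})$. Together with Markov's inequality, this shows that the event
$$\mathcal E=\{\zeta^\top M\zeta\le s+\tfrac12,\quad\|M\zeta\|_1\le sn^{\gamma/2},\quad\|M\zeta\|_\infty\le2/\gamma\}$$
has probability tending to one. On $\mathcal E$ the indices are distinct, $\|\delta\|_\infty\le1$, and $\Delta Q(\delta)\ge a^2s/2$. So $\delta$ belongs to the alternative.

Since $|\tanh(\delta_{ij}/2)|\le(\delta_i+\delta_j)/2$, expression (10) is at most $\exp(a^2\zeta^\top M\zeta'/4)$. Fix $\zeta\in\mathcal E$ and average over an unconditioned $\zeta'$. By convexity of the exponential on $[0,2/\gamma]$, the result is
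$$\Big(\frac1{|\mathcal H|}\sum_je^{a^2(M\zeta)_j/4}\Big)^s\le\Big(1+\frac{2sn^{\gamma/2}}n\,e^{a^2/(2\gamma)}\Big)^s\le\exp(2n^{-\gamma}).$$
For the prior conditioned on $\mathcal E$, we conclude that $1+\chi^2\le P(\mathcal E)^{-2}\exp(2n^{-\gamma})\to1$.

**Part (b).** Take a $Q$-orthonormal basis $u_1,\dots,u_D$ of $W$. Let $\delta=D^{-1/4}\Delta^{-1/2}\sum_r\pm u_r$, with independent uniform signs. Then $\Delta Q(\delta)=\sqrt D$, and $\|\delta\|_\infty\le B$ for large $\Delta$. As $\Delta\to\infty$, the average of (10) tends to $\cosh(1/(4\sqrt D))^D\le e^{1/32}$. The risk is therefore eventually at least $3/4$.

**Part (c).** The two laws have Kullback–Leibler divergence at most $u\varepsilon/8\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. The events $\{|\hat\tau-\tau|<u/2\}$ and $\{|\hat\tau-\tau-u|<u/2\}$ are disjoint, so the two error probabilities sum to at least $3/4$. ∎

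### A.4 Proof of Theorem 3

Enumerate the last $d$ coordinates of $v$. For each choice, (4) is a function of the first $n$ coordinates of the form
$$\sum_if_i(v_i)-2\sum_{i<j}c_{ij}v_iv_j ,$$
where the one-variable functions $f_i$ include the penalty.

Let $\eta$ be the grid spacing. Write $v_i=\min\mathcal G+\eta\sum_{r=1}^qu_{ir}$, with binary variables $u_{i1}\ge\dots\ge u_{iq}$. By telescoping, any function of $v_i$ is affine in these variables. For binary $u,u'$ we have $-2uu'=|u-u'|-u-u'$. Up to a constant, the objective is therefore
$$\sum_{i,r}b_{ir}u_{ir}+\eta^2\sum_{i<j}\sum_{r,r'}c_{ij}|u_{ir}-u_{jr'}|$$
for some reals $b_{ir}$.

Create a source, a sink and one node for each $(i,r)$. Let $u_{ir}=1$ mean that the node is on the source side. Add the following edges.

- Join $(i,r)$ and $(j,r')$ by an undirected edge of capacity $\eta^2c_{ij}$.
- If $b_{ir}>0$, add an arc of capacity $b_{ir}$ from $(i,r)$ to the sink. Otherwise add an arc of capacity $-b_{ir}$ from the source to $(i,r)$.
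- Add an arc of infinite capacity from $(i,r+1)$ to $(i,r)$.

Finite cuts correspond exactly to admissible assignments. The capacity of such a cut equals the objective plus a constant.

For Algorithm 1, take $c_{ij}$ to be one quarter of the number of games between $i$ and $j$ in $I\cup J$. The grid has at most $T$ points. ∎

### A.5 Proof of Theorem 4

With $F$ from Lemma 4, put
$$Y_t=F(F^\top F)^+(e_{\rm winner}-e_{\rm loser}).$$
The vector $e_{\rm winner}-e_{\rm loser}$ lies in $\mathrm{range}(\Lambda)=\mathrm{range}(F^\top F)$ and has second moment matrix $\Lambda$. Therefore
$$\langle Y_t,F\theta\rangle=\theta_{\rm winner}-\theta_{\rm loser},\qquad EY_tY_t^\top\preceq \mathrm{Id}.$$

Let $\mathcal W$ consist of the coordinate axes, the range of $F$, and the nonzero spaces among $V_0,\dots,V_n$. It has at most $2n^2$ members. Write $P_W$ for the orthogonal projection onto $W$.

**The rule.** Put $M_0=\lceil21L\rceil$. For a window of half-length $h\ge2M_0$, take $2M_0$ disjoint blocks of $r=\lfloor h/(2M_0)\rfloor$ games in each half. For $W\in\mathcal W$ of dimension $D$, let $U_j$ be $P_W$ applied to the difference between the averages of $Y_t$ over the $j$th right and left blocks. Flag the window if, for some $W$, at least half of the $M_0$ products $\langle U_{2j-1},U_{2j}\rangle$ exceed $8\sqrt D/r$. This is a median version of the cross-product statistic of Chen and Qin (2010).

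**Error probabilities.** Suppose that the parameter is constant on each half of the window. Let $y$ be the difference between the two means of $Y_t$, and put $\nu=\|P_Wy\|^2$. The products are independent, with mean $\nu$ and variance at most $4\nu/r+4D/r^2$.

By Chebyshev's inequality, each product exceeds the threshold with probability at most $1/16$ if $\nu=0$. It does so with probability at least $15/16$ if $\nu\ge200\sqrt D/r$. In either case, Hoeffding's inequality shows that the majority is wrong with probability at most $e^{-M_0/3}\le(pT)^{-7}$. A union bound over windows and subspaces gives total error at most $T^{-2}$. This proves (a).

**Power.** Let $\tau_k$ be visible. Write $\delta_k=(x,b)$ and $\theta=x+Zb$, and consider windows centered at $\tau_k$. By Lemma 1,
$$\langle y,F\theta\rangle\ge2\kappa\varepsilon_k .$$
Since $\|F\theta\|^2\le3\varepsilon_k$, the space $W=\mathrm{range}(F)$ has $\nu\ge\kappa^2\varepsilon_k$ and $D\le n$.

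Visibility also gives $\varepsilon_k\ge1/(\kappa^2T)\ge4B^2/T$. Lemma 5 then yields
$$2\kappa\varepsilon_k\le5\sqrt{\varepsilon_k}\,\|P_{V_{s_k}}y\|+3\sqrt{q_0s_k\varepsilon_k}\,\|y\|_\infty .$$
So either $V_{s_k}$ has $\nu\ge\kappa^2\varepsilon_k/25$, or $s_k\ge1$ and some coordinate axis has $\nu\ge\kappa^2\varepsilon_k/(9q_0s_k)$.

Combining these cases, some $W\in\mathcal W$ satisfies
$$\frac{\sqrt D}\nu\le\frac{CL^3\,\Psi(s_k)}{\kappa^2\varepsilon_k}.$$
Let $h$ be the largest even integer not exceeding $r_k/2$. If the constant in $r_k$ is large, then $\nu\ge200\sqrt D/r$, so $(\tau_k-h,\tau_k+h]$ is flagged. Lemma 3 gives (b). ∎

### A.6 Proof of Theorem 5

Constants in this proof depend only on $B$. The argument is in the spirit of analyses of iterative hard thresholding (Jain, Tewari and Kar, 2014). Theorem 3 allows the thresholding to be done in the seminorm $\|\cdot\|_Q$, so the conditioning of the graph never enters.

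**Running time.** Since $\Phi''\le1/4$, expression (5) bounds the change in $R(x)+\lambda\|x\|_0$ from above. Each move therefore lowers this quantity by at least $1$. On the box $[-B,B]^{pT}$, all log-odds are $O(\log T)$, so $|R|=O(T\log^2T)$. Hence there are $O(T\log^2T)$ moves, and each is computed by Theorem 3.

**The final iterate.** Let $x$ be the final array. Rounding any $x'$ in the box toward zero, onto the grid, does not enlarge its support. It changes each log-odds by $O(T^{-2}\log T)$, and hence changes the first two terms of (5) by $O(1)$. Thus (5) is at least $-C_2$ for every $x'$ in the box, for some constant $C_2$.

Let $x^*$ be the Haar coefficients of $\xi$. They lie in the box. Each coordinate jump affects at most $\log_2T$ nonconstant Haar functions, so
$$N^*=\|x^*\|_0\le p+N\log_2T.$$
Put $\hat N=\|x\|_0$ and $h=x^*-x$.

**Noise.** The $I$th block of $\nabla R(x^*)$ is $-\frac12\sum_t\psi_I(t)(w_t-Ew_t)$. For fixed $h_I$, its inner product with $h_I$ is a sum of independent bounded variables, with total variance at most $|I|Q(h_I)$.

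At most $e^{3Lj}$ grid vectors have $j$ nonzero entries. Apply Bernstein's inequality and take a union bound over $I$ and over all grid vectors $x_I\ne x^*_I$. For such vectors $\|x_I\|_0+\|x_I^*\|_0\ge1$. With probability at least $1-T^{-2}$, each inner product is at most
$$\tfrac\kappa4|I|Q(h_I)+C_3L(\|x_I\|_0+\|x_I^*\|_0).$$
Sum over $I$ and use $\Phi''\ge\kappa$. This gives
$$\langle\nabla R(x),h\rangle\le-\tfrac{3\kappa}4\|h\|_Q^2+C_3L(\hat N+N^*).$$

**Conclusion.** Insert first $x'=x+2\kappa h$ and then $x'=x^*$ into (5). We obtain
$$\kappa^2\|h\|_Q^2\le C_3L(\hat N+N^*)+\lambda N^*+C_2,$$
$$\lambda\hat N\le\lambda N^*+\tfrac18\|h\|_Q^2+C_3L(\hat N+N^*)+C_2 .$$

Choose $\lambda=C_3L/\kappa^2$, which is at least $16C_3L$. The second inequality then gives $\lambda\hat N\le2\lambda N^*+\frac14\|h\|_Q^2+2C_2$. Substitute this into the first, using $C_3L\hat N=\kappa^2\lambda\hat N$. The result is
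$$\tfrac34\kappa^2\|h\|_Q^2\le2\lambda N^*+2C_2,$$
which proves the theorem. ∎
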